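# The Price of Dependent Objectives in Multi-Objective Bayesian Optimization using Random Scalarizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-objective Bayesian optimization is used when objectives compete, yet it is usually run with a separate Gaussian process for each objective. We ask what is lost when each of these priors is correct but the objectives are dependent. For independent objectives, scalarized UCB has regret $\tilde O(\sqrt{\gamma_T T})$, where $\gamma_T$ is the maximum information gain. We show that an arbitrarily weak correlation between two objectives can make its regret linear. We then show that no algorithm restores the original guarantee. Under arbitrary dependence the worst-case regret is $\tilde\Theta(\min\{\gamma_T\sqrt T,\ \gamma_T^{1/3}T^{2/3}\})$. The upper bound uses only the marginal priors, while the lower bound holds even if the joint prior is known. With two objectives and a linear scalarization, regret $\tilde\Omega(\gamma_T^{0.8}\sqrt T)$ is already unavoidable.

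## 1 Introduction

Bayesian optimization (BO) chooses expensive experiments with the help of a probabilistic model, typically a Gaussian process (GP). An experiment often returns several measurements, such as the strength and the ductility of an alloy. These have common causes, and it is much easier to specify a prior for each of them than to specify how they vary together. The usual practice is therefore to model them separately.

Paria, Kandasamy and Póczos (2019) gave this practice a regret analysis. In each round their method draws a random *scalarization*, which converts the $K$ objective values into one number, and maximizes it over upper confidence bounds (UCB) or posterior samples from $K$ separate GPs. They bound the cumulative regret by $\tilde O(K\sqrt{\gamma_T T})$. Their appendix remarks that independence of the objectives is needed for Thompson sampling but not for UCB.

The remark is plausible. Every marginal prior is correct, and a union bound does not require independence. One might even expect dependence to help, since each objective then carries information about the others. This raises a basic question: *if every objective is a draw from its own GP prior, can dependence make optimization harder, and by how much?*

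Our contributions are as follows.

1. We show that scalarized UCB does need independence. With two jointly Gaussian, arbitrarily weakly correlated objectives, it can have linear cumulative regret and constant Bayes regret (Theorem 1).
2. We determine the worst-case regret under arbitrary dependence, up to logarithmic factors (Theorems 2 and 3). It exceeds the rate for independent objectives by as much as $\sqrt{\gamma_T}$, even for an algorithm that knows the joint prior.
3. We show that a polynomial loss occurs already when maximizing the average of two objectives with the same kernel (Theorem 4).

For example, when $\gamma_T\approx T^{1/4}$, independent objectives admit regret $\tilde O(T^{5/8})$. The worst case for dependent objectives is $\tilde\Theta(T^{3/4})$, and two objectives can force $T^{0.7}$.

### Related Work

Zhang and Golovin (2020) extend random scalarizations to hypervolume regret. Chowdhury and Gopalan (2021) combine them with a known multi-task kernel, for objectives of bounded RKHS norm. Renganathan and Bachman (2026) and Huang et al. (2026) use correlation between outputs to speed up learning. These works on dependence treat it as a resource. We know of no earlier result showing that it can make BO harder for every algorithm.

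Hamidi and Bayati (2020) show that linear Thompson sampling can have linear regret under a wrong prior or noise model. Lattimore (2023) shows that adaptive designs can force wider confidence intervals. Theorem 1 also accumulates many small selection biases, but it concerns UCB with correct marginal priors and a correct noise model.

The work closest to our lower bounds is on misspecified linear models (Du et al., 2020; Lattimore et al., 2020). We borrow its idea of hiding one good point among nearly orthogonal features. There the model error is chosen by an adversary, whereas here every objective must have an exactly Gaussian law. We achieve this with a Gaussian-preserving step in the spirit of Liu et al. (2021). Our two-objective construction splits a Kronecker power according to the weight of its terms, as in work on matrix rigidity (Alman, 2021).

Our upper bounds adapt the enlarged intervals of Bogunovic and Krause (2021) and the maximum variance design of Vakili et al. (2021). For functions of bounded RKHS norm on a finite domain, the rate $\sqrt{\gamma_TT}$ is attainable and essentially optimal (Valko et al., 2013; Ma and Scarlett, 2026). The extra factor $\sqrt{\gamma_T}$ that comes from enlarged intervals can thus be removed in that setting. In ours it cannot.

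## 2 Background

**Gaussian Processes.** Let $\mathcal X$ be finite and let $f=(f_1,\dots,f_K)$, where $f_k\sim\mathcal{GP}(0,\kappa_k)$ and $\kappa_k(x,x)\le1$. An evaluation returns $y_t=f(x_t)+\varepsilon_t$. The noise $\varepsilon_t\sim\mathcal N(0,\sigma^2I_K)$ is drawn independently in each round, and $0<\sigma\le1$.

We may write $f_k(x)=\langle w_k,\Phi_k(x)\rangle$ with $w_k$ standard Gaussian. Put $V_{t,k}=\sigma^2I+\sum_{i<t}\Phi_k(x_i)\Phi_k(x_i)^\top$. The GP fitted to objective $k$ alone has mean and standard deviation
$$
\mu_{t,k}(x)=\Phi_k(x)^\top V_{t,k}^{-1}\sum_{i<t}y_{i,k}\Phi_k(x_i),\qquad \sigma_{t,k}(x)=\sigma\|\Phi_k(x)\|_{V_{t,k}^{-1}}. \tag{1}
$$

**Random Scalarizations.** In round $t$ the algorithm sees an independent draw $\lambda_t\sim p$, which indexes a function $s_{\lambda_t}:\mathbb R^K\to\mathbb R$. We assume that each $s_\lambda$ is nondecreasing in all coordinates and 1-Lipschitz in the $\ell_\infty$-norm, hence also in the $\ell_1$-norm. This includes the linear and Tchebyshev scalarizations. *Scalarized UCB* selects
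$$
x_t\in\arg\max_x s_{\lambda_t}(U_t(x)),\qquad U_{t,k}(x)=\mu_{t,k}(x)+\sqrt{\beta_t}\,\sigma_{t,k}(x).
$$
The cumulative regret and the Bayes regret are
$$
\mathcal R_C(T)=\sum_{t=1}^T\Big[\max_x s_{\lambda_t}(f(x))-s_{\lambda_t}(f(x_t))\Big],
$$
$$
\mathcal R_B(T)=\mathbb E_{\lambda\sim p}\Big[\max_x s_\lambda(f(x))-\max_{t\le T}s_\lambda(f(x_t))\Big].
$$

## 3 Our Approach

We first specify the model, then explain how dependence causes harm, and finally give two algorithms that tolerate it.

### 3.1 Dependent Objectives

An *instance* consists of the domain, kernels, noise level and scalarization prior, together with any joint law of $(f_1,\dots,f_K)$ that has the prescribed GP marginals. Expected regrets average over this joint law. Our negative results use a prior $p$ concentrated on one scalarization $s$.

### 3.2 Selection Bias

Formula (1) is the posterior of $f_k$ if the evaluated locations carry no further information about $f_k$. Under dependence they can carry such information, because they were chosen using the other objectives. Independence enters the UCB analysis of Paria et al. (2019, Appendix B.1) at this point, where $f_k(x)$ is taken to have the law given by (1) conditionally on the whole history.

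An algorithm can avoid the bias by choosing locations without looking at the data, but it then pays for evaluating bad points. Our lower bounds make both options costly. The objectives single out a set $S$ of nearly optimal points. A low-rank component of $f$ would normally reveal which of them is best. On $S$, however, a small rough component cancels this signal everywhere except at the optimum. The algorithm must either search $S$ point by point or pay to leave it.

### 3.3 Two Algorithms

Let $\ell=\ln(4K|\mathcal X|T)$, and let $\gamma_T$ be as defined in Section 4.

**Widened UCB** is scalarized UCB with $\beta_t=64\gamma_T\ell$.

**Explore-then-scalarize** selects $x_t\in\arg\max_x\max_k\sigma_{t,k}(x)$ in the first $n$ rounds, with ties broken in a fixed order. Afterwards it selects $x_t\in\arg\max_x s_{\lambda_t}(\mu_{n+1}(x))$.

Both algorithms use only the $K$ separate GPs.

## 4 Regret Bounds

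**Maximum Information Gain.** For a kernel $\kappa$ let
$$
\gamma_T(\kappa)=\max_{x_1,\dots,x_T}\tfrac12\ln\det\big(I+\sigma^{-2}[\kappa(x_i,x_j)]_{i,j}\big),
$$
with repetitions allowed. Let $\gamma_T$ be the larger of $1$ and the sum of $\gamma_T(\kappa)$ over the *distinct* kernels among $\kappa_1,\dots,\kappa_K$. For a common kernel this is the usual quantity.

**Regret Bounds.** All proofs are in the appendix. The following benchmark comes from the standard argument of Srinivas et al. (2010).

**Proposition 1.** *If the objectives are independent, scalarized UCB with $\beta_t=4\ell$ has $\mathbb E\mathcal R_C(T)=O(\sqrt{\gamma_TT\ell})$. The same holds for jointly Gaussian objectives if the exact joint posterior replaces (1).*

With separate posteriors, this fails under any fixed amount of correlation.

**Theorem 1.** *For every $\rho\in(0,1)$ there is $c>0$ such that, for all large $n$, some instance has the following properties.*

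- *There are two jointly Gaussian objectives. Any linear functional of $f_1$ and any linear functional of $f_2$ have correlation at most $\rho$ in absolute value.*
- *The scalarization is $\min(y_1,y_2)$, and $\ln|\mathcal X|=O(\ln n)$. For all $T$, $\gamma_T=O(n\ln^2n\cdot\ln(nT))$.*
- *For every $T$ and all $\beta_1,\dots,\beta_T\in[\ln|\mathcal X|,\ \rho^2n/1000]$, scalarized UCB has*
$$
\mathbb E\mathcal R_B(T)\ge c,\qquad \mathbb E\mathcal R_C(T)\ge cT.
$$

For $T=\lceil e^{\sqrt n}\rceil$, this range contains the schedule $\beta_t=2\ln(t^2|\mathcal X|/\sqrt{2\pi})$ of Paria et al., and their finite-domain bound would give $\sqrt T\,\mathrm{polylog}\,T$. That bound therefore does not extend to dependent objectives. Taking $T=n^3$ shows that even $\beta_t$ of order $\gamma_T/\ln^3T$ can fail. A slightly larger value always suffices.

**Theorem 2.** *On every instance, widened UCB has $\mathbb E\mathcal R_C(T)=O(\gamma_T\sqrt{T\ell})$. Explore-then-scalarize with $n=\min\{T,\lceil\gamma_T^{1/3}T^{2/3}\rceil\}$ has $\mathbb E\mathcal R_C(T)=O(\gamma_T^{1/3}T^{2/3}\sqrt\ell)$.*

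Our main result is that the better of these two rates is optimal. In the next two theorems the algorithm may know the whole instance, including the joint law.

**Theorem 3.** *There is $c>0$ such that, for all large $m$ and all $T\ge m$, there is an instance with a common kernel, $\sigma=1$, $K=2m+2$, $|\mathcal X|=m^2$ and $\gamma_T\le2m\ln(1+T)$, on which every algorithm has*
$$
\mathbb E\mathcal R_C(T)\ge\frac{c}{(\ln m)^{3/2}}\min\{m\sqrt T,\ m^{1/3}T^{2/3}\}.
$$

Choosing $m=\lfloor\gamma/(2\ln(1+T))\rfloor$ and applying Theorem 2 gives the following.

**Corollary 1.** *Let $C\ln(1+T)\le\gamma\le T$, where $C$ is a large absolute constant. Over instances with $\gamma_T\le\gamma$ and $K,|\mathcal X|\le T^2$, the worst-case value of the optimal expected cumulative regret is*
$$
\min\{\gamma\sqrt T,\ \gamma^{1/3}T^{2/3}\}
$$
*up to powers of $\ln T$. This holds whether the algorithm knows the joint law or only the marginals.*

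The instance in Theorem 3 has many objectives and a nonlinear scalarization. A polynomial loss requires neither.

**Theorem 4.** *Let $\alpha<(1+\sqrt5)/4=0.809\ldots$ For infinitely many $m$ and all $T\ge m^4$, there is an instance with two objectives, a common kernel, $s(y)=(y_1+y_2)/2$, $\sigma=1$, $|\mathcal X|\le m^2$ and $\gamma_T=O_\alpha(m\ln T)$, on which every algorithm has $\mathbb E\mathcal R_C(T)\ge m^\alpha\sqrt T$.*

By Proposition 1, making the objectives independent in either theorem, with nothing else changed, reduces the regret to $\tilde O(\sqrt{mT})$.

## 5 Conclusion

Correct priors for the individual objectives do not suffice for the usual guarantees of multi-objective BO. Dependence can trap scalarized UCB, and it changes the optimal worst-case rate to $\min\{\gamma_T\sqrt T,\gamma_T^{1/3}T^{2/3}\}$.

Two questions remain open. For exactly two objectives and long horizons, we only place the exponent of $\gamma_T$ between $(1+\sqrt5)/4$ and $1$. Also, our kernels are constructed for the purpose and may depend on $T$, so the loss for a fixed kernel such as the Matérn could be smaller.

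## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- J. Alman. Kronecker products, low-depth circuits, and matrix rigidity. *STOC*, 2021.
- I. Bogunovic and A. Krause. Misspecified Gaussian process bandit optimization. *NeurIPS*, 2021.
- S. R. Chowdhury and A. Gopalan. No-regret algorithms for multi-task Bayesian optimization. *AISTATS*, 2021.
- S. Du, S. Kakade, R. Wang and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.
- W. Huang, Q. Feng, R. Zhu and C. Hua. Gaussian process bandits with paired auxiliary observations. arXiv:2610.24737, 2026.
- W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics* 26, 1984.
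- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.
- T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- Y. P. Liu, A. Sah and M. Sawhney. A Gaussian fixed point random walk. arXiv:2104.07009, 2021.
- C. Ma and J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
- B. Paria, K. Kandasamy and B. Póczos. A flexible framework for multi-objective Bayesian optimization using random scalarizations. *UAI*, 2019. arXiv:1805.12168.
- A. Renganathan and P. Bachman. Learning what to evaluate: correlation-aware decoupling for multiobjective Bayesian optimization. arXiv:2609.32632, 2026.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
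- S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia and D. Shiu. Optimal order simple regret for Gaussian process bandits. *NeurIPS*, 2021.
- M. Valko, N. Korda, R. Munos, I. Flaounas and N. Cristianini. Finite-time analysis of kernelised contextual bandits. *UAI*, 2013.
- R. Zhang and D. Golovin. Random hypervolume scalarizations for provable multi-objective black box optimization. *ICML*, 2020.

# Appendix

## A Proofs

The standard facts (F1)–(F5) are stated in Section A.5. We have not optimized constants.

### A.1 Failure of Scalarized UCB

**Proof of Theorem 1.**

*The instance.* Let $L=\lceil\ln^2n\rceil$, $\tau=1/(4\sqrt{\ln n})$ and $\sigma=n^{-4}$. Take independent standard normals $\omega_1,\omega_2,\theta,\xi_{ij},\zeta_i'$ for $i\in[n]$ and $j\in[L]$. Set
$$
\Xi_i=L^{-1/2}\sum_j\xi_{ij},\qquad \zeta_i=-\rho\,\Xi_i+\sqrt{1-\rho^2}\,\zeta_i'.
$$
The domain contains two special points and a grid with $n$ rows, with values
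$$
f(x^\circ)=\Big(\frac{\omega_1}2,\ \omega_2\Big),\qquad f(x^\star)=\Big(\frac{\omega_1+\theta}2,\ \frac{\omega_2}4\Big),\qquad f(i,j)=\Big(\tau\Big(\frac\theta{\sqrt L}+\xi_{ij}\Big),\ \zeta_i\Big).
$$
Add null points, where $f=0$, until $|\mathcal X|=n^{256}$. Then $4/\tau\le\sqrt{\beta_t}\le\sqrt n$.

The objectives are linear in the standard Gaussian vectors $(\omega_1,\theta,\xi)$ and $(\omega_2,\zeta)$ respectively. Their cross-covariance has operator norm $\rho$, which gives the correlation bound. Both kernels have rank at most $nL+2$, so (F5) gives the bound on $\gamma_T$.

*A good event.* With a positive probability that depends only on $\rho$,
$$
\omega_1\in[2,5/2],\qquad\omega_2\in[6,7],\qquad\theta\in[\rho/200,\rho/100].
$$
In addition, the following hold with probability $1-o(1)$.

1. All $|\xi_{ij}|$ and $|\zeta_i|$ are at most $2\sqrt{\ln n}$, and the $\zeta_i$ are pairwise at least $n^{-3}$ apart.
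2. In both objectives, the first noise term at each grid point and every running average of the noise at $x^\circ$ are at most $\sigma\sqrt n$ in absolute value.
3. $\sum_{i:\zeta_i>z}\Xi_i\le-\rho n/20$ for every $z\in[1,2]$.

The first two are union bounds. For the third, $\mathbb E[\Xi_i\mathbf 1\{\zeta_i>z\}]=-\rho e^{-z^2/2}/\sqrt{2\pi}\le-0.053\rho$. The law of large numbers holds uniformly in $z$, because the sums of the positive and negative parts are monotone in $z$ with continuous limits.

We work on the intersection of these events. There $s(f(x^\star))$ exceeds every other scalarized value by at least $\rho/400$. It suffices to show that $x^\star$ is never selected.

*The indices.* Call $\min_kU_{t,k}(x)$ the index of $x$. In round 1 the largest index is $\sqrt{\beta_1}/2$, attained only at $x^\circ$. Suppose that $t\le T$ is the first round in which UCB selects something other than $x^\circ$ or a previously unevaluated grid point.

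Consider any round from $2$ to $t$. Let $Q$ be the set of evaluated grid points, and let $y_x$ be the observation of $f_1$ at $x\in Q$, so that $|y_x|\le0.6$. Put $\pi_0=\tau^2/(\tau^2+\sigma^2)=1-o(1)$. The first GP assigns $\theta$ the law $\mathcal N(\hat\theta,1/P)$, where
$$
P=1+\frac{\pi_0|Q|}L\le n+1,\qquad P\hat\theta=\frac{\pi_0}{\tau\sqrt L}\sum_{x\in Q}y_x. \tag{2}
$$
In particular $|\tau\hat\theta/\sqrt L|\le0.6$. With $\delta=3\sigma\sqrt n$, we have the following estimates.

- Each of $\omega_1/2$, $\omega_2$, and $\zeta_i$ for a visited row is observed directly. In the separate GPs it is independent of the other observed values. Its upper confidence bound is therefore within $\delta$ of its value.
- Hence the index of $x^\circ$ equals its first upper confidence bound and is at least $1-\delta$. The index of $x^\star$ is at most $7/4+\delta$.
- At an evaluated grid point, the first GP has mean $\pi_0y_x+(1-\pi_0)\tau\hat\theta/\sqrt L$ and standard deviation at most $\sigma$. The index is below $0.7$. Null points have index $0$.
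- At an unevaluated grid point, the first GP has mean at least $-0.6$ and standard deviation at least $\tau$, so the first bound exceeds $3$. The second bound exceeds $3$ if the row is unvisited, and is within $\delta$ of $\zeta_i$ otherwise.

It follows that the point selected in round $t$ must be $x^\star$.

*The evaluated set in round $t$.* Let $z$ be the maximum of $1$ and the values $\zeta_i$ of the rows that are not fully evaluated. Since $x^\star$ has the largest index, $z\le7/4+2\delta\le2$. Every row with $\zeta_i>z$ is fully evaluated.

In each round from $2$ to $t$, some point has index at least $z-\delta$: either $x^\circ$, or an unevaluated point of the row attaining $z$. So no row with $\zeta_i<z-2\delta$ is visited twice. At most one row has $\zeta_i\in[z-2\delta,z]$, because $2\delta<n^{-3}$. Thus $Q$ consists of the rows with $\zeta_i>z$ and at most $n+L$ other points. By (2),
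$$
\frac{P\hat\theta}{\pi_0}\le n\theta+\sum_{i:\zeta_i>z}\Xi_i+2(n+L)\sqrt{\frac{\ln n}L}+o(1)\le-\frac{\rho n}{25}+o(n).
$$
On the other hand, $\sqrt{\beta_tP}\le\rho(n+1)/31$. The triangle inequality for standard deviations gives
$$
U_{t,1}(x^\star)-U_{t,1}(x^\circ)\le\frac{P\hat\theta+\sqrt{\beta_tP}}{2P}<0.
$$
So $x^\star$ has a smaller index than $x^\circ$, a contradiction. ∎

### A.2 Upper Bounds

Write $\bar\sigma_t=\max_k\sigma_{t,k}$ and $\|f\|_\infty=\max_{k,x}|f_k(x)|$. By (F1), every sequence of points satisfies
$$
\sum_{t=1}^T\ln\big(1+\bar\sigma_t^2(x_t)/\sigma^2\big)\le2\gamma_T,\qquad\text{and hence}\qquad\sum_{t=1}^T\bar\sigma_t^2(x_t)\le3\gamma_T. \tag{3}
$$
The second bound uses $\ln(1+u/\sigma^2)\ge u\ln2$ for $u\in[0,1]$.

**Lemma 1.** *Suppose that $|f_k(x)-\mu_{t,k}(x)|\le\sqrt\beta\,\sigma_{t,k}(x)+e_0$ for all $t\le T$, $k$ and $x$, with probability at least $1-3/T$. Then scalarized UCB with $\beta_t=\beta$ has $\mathbb E\mathcal R_C(T)\le2\sqrt{3\beta\gamma_TT}+2e_0T+O(\sqrt{T\ell})$.*

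*Proof.* On this event, $f\le U_t+e_0$ and $U_t\le f+2\sqrt\beta\bar\sigma_t+e_0$ in every coordinate. By monotonicity, the Lipschitz property and the choice of $x_t$, round $t$ costs at most $2\sqrt\beta\bar\sigma_t(x_t)+2e_0$. We sum using (3) and Cauchy–Schwarz. The complementary event contributes at most $2T(3\,\mathbb E\|f\|_\infty^2/T)^{1/2}=O(\sqrt{T\ell})$, by (F3). ∎

**Proof of Proposition 1.** The exact posterior is Gaussian. By a union bound, its intervals with $\beta=4\ell$ all hold with probability at least $1-1/T$. Its variances are at most $\sigma_{t,k}^2$, since it conditions on more Gaussian observations. So (3) and the proof of Lemma 1 apply with $e_0=0$. ∎

**Lemma 2.** *After $n\le T$ exploration rounds of explore-then-scalarize, each $f_k(x)-\mu_{n+1,k}(x)$ is a centered Gaussian with variance at most $3\gamma_T/n$, whatever the joint law. If $n=T\ge2\gamma_T$, the variance is at most $4\sigma^2\gamma_T/T$.*

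*Proof.* The design is deterministic, so the error has law $\mathcal N(0,\sigma_{n+1,k}^2(x))$. Let $v=\max_x\bar\sigma_{n+1}^2(x)$. Since variances decrease, $v\le\bar\sigma_t^2(x_t)$ for all $t\le n$. By (3), $nv\le3\gamma_T$ and $v\le\sigma^2(e^{2\gamma_T/n}-1)$. Finally, $e^u-1\le2u$ on $[0,1]$. ∎

**Proof of Theorem 2.** In explore-then-scalarize, an exploration round costs at most $2\|f\|_\infty$ and a later round at most $2\|f-\mu_{n+1}\|_\infty$. By Lemma 2 and (F3), the expected total is at most
$$
2n\sqrt{2\ell}+2(T-n)\sqrt{6\gamma_T\ell/n},
$$
which gives the stated bound.

For widened UCB we may assume $T\ge2\gamma_T$, since otherwise the trivial bound $2T\sqrt{2\ell}$ suffices. For the analysis only, observe $f$ with fresh noise on the $T$-point design of Lemma 2. Fix $k$ and drop it from the notation. Let $\hat w$ be the conditional mean of $w$ given these auxiliary observations of objective $k$, and put $e(x)=f(x)-\langle\hat w,\Phi(x)\rangle$.

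Let $A=\sigma^{-2}\sum\Phi\Phi^\top$, summed over the auxiliary design. Then $\hat w$ is a centered Gaussian with covariance $I-(I+A)^{-1}\preceq I$, whose trace is at most $\ln\det(I+A)\le2\gamma_T$. By (F3), Lemma 2 and (F2), the following hold for all objectives and all $t\le T$ with probability at least $1-3/T$:
$$
\|\hat w\|\le\sqrt{2\gamma_T}+\sqrt{2\ell},\qquad\|e\|_\infty\le\sigma\sqrt{\frac{8\gamma_T\ell}T},\qquad\Big\|\sum_{i<t}\varepsilon_i\Phi(x_i)\Big\|_{V_t^{-1}}\le\sigma\sqrt{2\gamma_T+2\ell}.
$$
In applying (F2) we place all objectives in the initial $\sigma$-field, so their dependence plays no role. By (1),
$$
\mu_t(x)-\langle\hat w,\Phi(x)\rangle=\Phi(x)^\top V_t^{-1}\Big(\sum_{i<t}\big(\varepsilon_i+e(x_i)\big)\Phi(x_i)-\sigma^2\hat w\Big).
$$
We have $\|\sum_{i<t}e(x_i)\Phi(x_i)\|_{V_t^{-1}}\le\sqrt T\|e\|_\infty$ and $\|\sigma^2\hat w\|_{V_t^{-1}}\le\sigma\|\hat w\|$. Since $\gamma_T,\ell\ge1$, Cauchy–Schwarz gives
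$$
|f(x)-\mu_t(x)|\le8\sqrt{\gamma_T\ell}\,\sigma_t(x)+\sqrt{8\gamma_T\ell/T}.
$$
Lemma 1 completes the proof. ∎

### A.3 The Matching Lower Bound

From now on $\sigma=1$, $N=|\mathcal X|$ and $r=(8\ln4N)^{-1/2}$. Both $x$ and $y$ denote points of $\mathcal X$. We first construct a coupling that adds a hidden shift to a Gaussian vector without changing its law.

**Lemma 3.** *Let $(a_x)_{x\in\mathcal X}$ be vectors of norm at most $r$. For each $x$ there is a law of $(w,\chi)$, with $\chi\in\{1,0,-1\}$ and $\mathbb P(\chi=1)=\mathbb P(\chi=-1)=1/8$, such that:*

1. *both $w$ and $w'=w+\chi a_x$ are standard Gaussian;*
2. *the law of $w$ given $\chi=1$ does not depend on $x$;*
3. *if all $a_x$ have the same first coordinate, then the joint law of $\chi$ and the first coordinate of $w$ does not depend on $x$.*

*Proof.* Let $\varphi$ be the standard Gaussian density. The set $H=\{w:|\langle w,a_x\rangle|\le1/2\text{ for all }x\}$ has Gaussian measure at least $1-2Ne^{-1/(8r^2)}=1/2$. Let $\nu$ be the multiple of $\varphi\mathbf 1_H$ with total mass $1/8$, so that $\nu\le\varphi/4$. Put $\nu_x(w)=\nu(w-a_x)$. If $w-a_x\in H$, then
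$$
\varphi(w-a_x)/\varphi(w)=\exp\big(\langle w-a_x,a_x\rangle+\|a_x\|^2/2\big)\le e.
$$
Hence $\nu+\nu_x\le(1+e)\varphi/4\le\varphi$.

Give $w$ the sub-densities $\nu$, $\nu_x$ and $\varphi-\nu-\nu_x$ on the events $\chi=1$, $\chi=-1$ and $\chi=0$ respectively. Passing to $w'$ exchanges the first two and fixes the third, which proves claim 1. Claim 2 is immediate. Under the hypothesis of claim 3, the first marginal of $\nu_x$ does not depend on $x$, so the same is true of all three sub-densities. ∎

We call $(w,w')$ a *switch* with shift $a_x$ and sign $\chi$. We may draw the sign first and then draw the switch conditionally on it.

**Lemma 4.** *Let $f$ be jointly distributed with a uniform point $x^\star\in\mathcal X$, a set $S\subseteq\mathcal X$, a function $g:\mathcal X\to\mathbb R^K$ and a variable $D\ge0$. Assume that $(S,g)$ is independent of $x^\star$, that $\mathbb P(x^\star\in S)=p_0$, and that $\mathbb ED\le\bar D$. Suppose that, whenever $x^\star\in S$:*

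- *$f=g$ on $S\setminus\{x^\star\}$, $\ \|f(x^\star)-g(x^\star)\|_2\le\Delta$, and $\|f(y)-g(y)\|_2\le D$ for $y\notin S$;*
- *$s(f(x^\star))-s(f(y))$ is at least $\Delta/4$ for $y\ne x^\star$, and at least $\delta$ for $y\notin S$.*

*If $N\ge4/p_0$ and $\Delta\le\frac{p_0}2\sqrt{N/T}$, then every algorithm has*
$$
\mathbb E\mathcal R_C(T)\ge\frac{p_0}4\min\Big\{\frac{T\Delta}8,\ \frac{\delta p_0^2}{4\bar D^2}\Big\}.
$$

*Proof.* Let $M=p_0^2/(4\bar D^2)$. Halt the algorithm just before its number of evaluations outside $S$ would exceed $M$. Let $N_x$ count the evaluations of $x$ in the halted run. Let $A_x$ be the event that all $T$ rounds are completed and $N_x>T/2$.

Condition on $(f,x^\star,S,g,D)$. Let $P_f$ and $P_g$ be the laws of the halted run when the observations have means $f$ and $g$. If $x^\star\in S$, the chain rule gives $\mathrm{KL}(P_g\|P_f)\le\frac12(\Delta^2E_gN_{x^\star}+MD^2)$. By Pinsker's inequality,
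$$
P_f(A_{x^\star})\le P_g(A_{x^\star})+\tfrac12\Delta\sqrt{E_gN_{x^\star}}+\tfrac12\sqrt M\,D.
$$
The law $P_g$ depends only on $(S,g)$, the events $A_x$ are disjoint, and $\sum_xN_x\le T$. Averaging and using Jensen's inequality, we get
$$
\mathbb P(x^\star\in S,\ A_{x^\star})\le\frac1N+\frac\Delta2\sqrt{\frac TN}+\frac{p_0}4\le\frac{3p_0}4.
$$
So with probability at least $p_0/4$, we have $x^\star\in S$ and $A_{x^\star}$ fails. The original algorithm then makes more than $M$ evaluations outside $S$, or at least $T/2$ evaluations away from $x^\star$. ∎

**Proof of Theorem 3.**

*The kernel.* Let $\mathcal X=[m]^2$ and $\eta=2\sqrt{\ln N/m}$. By (F4) there are unit vectors $\phi_y\in\mathbb R^m$ and numbers $|a_{x,y}|\le1$ with
$$
\mathbf 1\{x=y\}=\langle\phi_x,\phi_y\rangle+\eta\,a_{x,y}. \tag{4}
$$
Let $\epsilon=\min\{\sqrt{m/T},\ m^{-1/6}T^{-1/3}\}$. Then $\epsilon\le m^{-1/2}\le\min\{\eta,1/4\}$. For $y=(i,j)$ define a feature vector with four groups of coordinates,
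$$
\Phi(y)=\tfrac12(\phi_y,\ \epsilon e_y,\ e_i,\ e_j)\in\mathbb R^m\times\mathbb R^N\times\mathbb R^m\times\mathbb R^m,
$$
where $e_y,e_i,e_j$ are standard basis vectors. Its norm is at most 1. By (F5), its kernel has $\gamma_T\le\frac32m\ln(1+T)+m/8\le2m\ln(1+T)$.

*The joint law.* The objectives come in pairs indexed by $l=0,\dots,m$:
$$
f_l^+(y)=\langle w_l',\Phi(y)\rangle,\qquad f_l^-(y)=-\langle w_l,\Phi(y)\rangle.
$$
Draw $x^\star$ uniformly. Independently draw i.i.d. signs $\chi_0$, $(\chi_y)_{y\in\mathcal X}$ and $(\chi_l)_{l\in[m]}$ with the law in Lemma 3. Given these, draw the following switches independently.

| Pair | Coordinates | Shift | Sign |
|---|---|---|---|
| $0$ | all of group 1 | $r(\epsilon/\eta)\phi_{x^\star}$ | $\chi_0$ |
| $0$ | coordinate $y$ of group 2, for each $y$ | $r\,a_{x^\star,y}$ | $\chi_y$ |
| $l\ge1$ | coordinate $i$ of group 3, for each $i$ | $r$ | $\chi_{(i,l)}$ |
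| $l\ge1$ | coordinate $l$ of group 4 | $r$ | $\chi_l$ |

On every remaining coordinate, $w_l$ and $w_l'$ equal the same fresh standard normal. No sign is used twice within a pair. Hence each $w_l$ and each $w_l'$ is standard Gaussian given $x^\star$, and every objective has exactly the required GP law.

*The scalarization.* Put $h_l=f_l^++f_l^-$ and
$$
s(f)=\tfrac14\Big(h_0+\max_{l\ge1}h_l\Big).
$$
This is nondecreasing and 1-Lipschitz in the $\ell_\infty$-norm. When $\chi_0=1$, (4) gives, for $y=(i,j)$ and $l\ge1$,
$$
h_0(y)=\frac r2\Big[\frac\epsilon\eta\mathbf 1\{y=x^\star\}-(1-\chi_y)\epsilon\,a_{x^\star,y}\Big],\qquad h_l(y)=\frac r2\big[\chi_{(i,l)}+\chi_l\mathbf 1\{j=l\}\big].
$$
Let $S=\{(i,j):\chi_0=\chi_{(i,j)}=\chi_j=1\}$ and $\Delta=r\epsilon/(2\eta)$. Then $p_0=8^{-3}$. If $x^\star\in S$, the value $4s(f(y))$ equals $r+\Delta$ at $x^\star$ and equals $r$ on the rest of $S$. Outside $S$ it is at most $r/2+r\epsilon\le3r/4$. So the gap conditions of Lemma 4 hold with $\delta=r/16$.

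*The reference function.* Obtain $\tilde w_0$ from $w_0$ by setting to zero the coordinates of every switch whose sign is not $1$. Define
$$
g_0^\pm(y)=\pm\langle\tilde w_0,\Phi(y)\rangle,\qquad g_l^\pm=f_l^\pm\quad(l\ge1).
$$
The shifts for $l\ge1$ do not involve $x^\star$. Together with claim 2 of Lemma 3, this shows that $(S,g)$ is independent of $x^\star$.

Suppose $x^\star\in S$. Then $f=g$ on $S\setminus\{x^\star\}$, and at $x^\star$ they differ by $\Delta$ in one coordinate. Outside $S$ their distance is at most $D=\epsilon(1+\max_y|w_{0,y}|)$, where $w_{0,y}$ ranges over group 2. By (F3) we may take $\bar D=C\epsilon/r$ for an absolute constant $C$.

*The bound.* The value $\Delta$ is of order $\epsilon\sqrt m/\ln m$, and $\epsilon\sqrt m\le\sqrt{N/T}$. So Lemma 4 applies for large $m$ and gives regret at least a constant times
$$
\min\Big\{\frac{T\epsilon\sqrt m}{\ln m},\ \frac{r^3}{\epsilon^2}\Big\}.
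$$
Finally, $T\epsilon\sqrt m=\min\{m\sqrt T,m^{1/3}T^{2/3}\}$ and $\epsilon^{-2}\ge m^{1/3}T^{2/3}$. ∎

### A.4 Extending to Two Objectives

The preceding construction has one sign for each point, and it uses many objectives to make all these signs affect the reward. With two objectives we use only $O(m)$ signs, so whole blocks of points must share a switch. This calls for a block version of (4).

**Lemma 5.** *Fix integers $1\le n_0<n$, and put $\theta=n_0/n$ and $J=2^n$. For infinitely many $m$ there are a set $\mathcal X$ of size $m^{1/\theta}$ and a list of $Jm$ blocks $b\subseteq\mathcal X$, with each point in exactly $J$ blocks, such that*
$$
\mathbf 1\{x=y\}=\langle u_x,\phi_y\rangle+\eta\sum_{b\ni y}\langle a_{x,b},\psi_{y,b}\rangle,\qquad\eta=Cm^{-\theta/2}(\ln m)^{n/2}. \tag{5}
$$
*Here $u_x,\phi_y\in\mathbb R^{Jm}$, $\|u_x\|\le C$, and the vectors $\phi_y,a_{x,b},\psi_{y,b}$ have norm at most 1. The constant $C\ge1$ depends only on $n$.*

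*Proof.* For a large integer $z$ put $q=z^n$, $h=z^{n_0}$ and $m=q^{n_0}=h^n$. Let $\mathcal X=[q]^n$. By (F4), choose unit vectors $v_1,\dots,v_q\in\mathbb R^h$ whose Gram matrix $G$ is such that $E=I-G$ has entries at most $2\sqrt{\ln q/h}$ in absolute value. Then
$$
\mathbf 1\{x=y\}=\sum_{B\subseteq[n]}W_B(x,y),\qquad W_B(x,y)=\prod_{i\in B}E_{x_iy_i}\prod_{i\notin B}G_{x_iy_i}.
$$
We have $G_{ij}=\langle v_i,v_j\rangle$ and $E_{ij}=\langle\sqrt2(e_i,-v_i),(e_j,v_j)/\sqrt2\rangle$. Taking tensor products, $W_B(x,y)=\langle\xi_x,\zeta_y\rangle$ with $\|\xi_x\|\le2^n$ and $\|\zeta_y\|=1$. The product of any subset of the factors has a representation with the same bounds.

For each $B$ we choose $A\subseteq[n]$ of size $n_0$ and partition $\mathcal X$ into $m$ blocks according to $(y_i)_{i\in A}$.

*Case $|B|\ge n_0$.* Choose $A\subseteq B$. The factor $\prod_{i\in A}E_{x_iy_i}$ depends only on $x$ and the block of $y$. Its absolute value is at most $(4\ln q)^{n_0/2}m^{-\theta/2}$. Absorb it into the $x$-vector representing the remaining factors. Then $W_B$ has the form of a block term in (5).

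*Case $|B|<n_0$.* Choose $A\supseteq B$. On a block $b$, only the factors $v_{y_i}$ with $i\notin A$ vary. The vectors $\zeta_y$ for $y\in b$ therefore span a space of dimension at most $h^{n-n_0}=m^{1-\theta}$. Let $P_b$ be the orthogonal projection onto it.

Apply (F4) to all $\xi_x$, all $\zeta_y$, and an orthonormal basis of each of these spaces. The number of vectors is polynomial in $m$, so we obtain a map $\Pi$ into $\mathbb R^m$ that preserves their inner products up to $O_n(\sqrt{\ln m/m})$. For $y\in b$,
$$
W_B(x,y)=\langle\Pi\xi_x,\Pi\zeta_y\rangle+\langle P_b(I-\Pi^\top\Pi)\xi_x,\ \zeta_y\rangle.
$$
In the chosen basis, each coordinate of $P_b(I-\Pi^\top\Pi)\xi_x$ is $O_n(\sqrt{\ln m/m})$. Its norm is therefore $O_n(m^{-\theta/2}\sqrt{\ln m})$, and the second summand is a block term.

The vectors $\Pi\xi_x$ and $\Pi\zeta_y$ have norm $O_n(1)$. Concatenating them over $B$ and rescaling gives $u_x$ and $\phi_y$. ∎

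**Proof of Theorem 4.** Choose a rational $\theta\ge1/2$ with $2\alpha-1<\theta<(\sqrt5-1)/2$. Then
$$
\alpha<\frac{1+\theta}2<\frac1{2\theta}. \tag{6}
$$
Apply Lemma 5 with $m$ large, so that $N=m^{1/\theta}\le m^2$. Constants may now depend on $\theta$.

*The kernel.* Let $\epsilon=\sqrt{m/T}\le m^{-3/2}$ and $c_0=(3J)^{-1/2}$. Define
$$
\Phi(y)=c_0\Big(\phi_y,\ \big(\mathbf 1\{y\in b\}\,(1,\epsilon\psi_{y,b})\big)_b\Big).
$$
This has one initial group of coordinates and one group for each block. Its norm is at most 1, and (F5) gives $\gamma_T\le Jm\ln(1+T)+m/2$.

*The joint law.* Draw $x^\star$ uniformly. Given $x^\star$, build $(w,w')$ from independent switches. The initial group has shift $\frac{r\epsilon}{2\eta}u_{x^\star}$ and sign $\chi_0$. The group of block $b$ has shift $\frac r2(1,a_{x^\star,b})$ and sign $\chi_b$. All shifts have norm at most $r$ for large $m$. Hence
$$
f_1(y)=\langle w',\Phi(y)\rangle,\qquad f_2(y)=-\langle w,\Phi(y)\rangle
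$$
both have the required GP law. When $\chi_0=1$, (5) gives
$$
f_1(y)+f_2(y)=\frac{c_0r}2\Big[J+\frac\epsilon\eta\mathbf 1\{y=x^\star\}-\sum_{b\ni y}(1-\chi_b)\big(1+\epsilon\langle a_{x^\star,b},\psi_{y,b}\rangle\big)\Big]. \tag{7}
$$
Let $S$ be the set of $y$ such that $\chi_0=1$ and $\chi_b=1$ for all $b\ni y$. Then $p_0=8^{-J-1}$. By (7), the gap conditions of Lemma 4 hold with $\Delta=c_0r\epsilon/(2\eta)$ and $\delta=c_0r/8$.

*The reference function.* Obtain $\tilde w$ from $w$ by keeping every group with sign $1$ and the first coordinate of every block group, and setting all other coordinates to zero. Define
$$
g_2(y)=-\langle\tilde w,\Phi(y)\rangle,\qquad g_1(y)=-g_2(y)+\frac{c_0r}2\sum_{b\ni y}\chi_b.
$$
By claims 2 and 3 of Lemma 3, $(S,g)$ is independent of $x^\star$.

Suppose $x^\star\in S$. By (7), $f=g$ on $S\setminus\{x^\star\}$, and at $x^\star$ they differ by $\Delta$ in the first coordinate. Outside $S$ their distance is at most
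$$
D=J\epsilon\Big(1+2\max_b\max_{y\in b}|\langle w_b,(0,\psi_{y,b})\rangle|\Big),
$$
where $w_b$ is the group of block $b$. By (F3) we may take $\bar D$ of order $\epsilon/r$.

*The bound.* By (6), $\Delta\le m^{(1+\theta)/2}/\sqrt T=o(\sqrt{N/T})$, so Lemma 4 applies. Up to constants and powers of $\ln m$, its two terms are $m^{(1+\theta)/2}\sqrt T$ and $T/m$. The second is at least $m\sqrt T$ because $T\ge m^4$. By (6), the resulting bound exceeds $m^\alpha\sqrt T$ for large $m$. ∎

### A.5 Auxiliary Results

**(F1)** (Srinivas et al., 2010, Lemma 5.3.) For any $x_1,\dots,x_T$,
$$
\ln\det\big(I+\sigma^{-2}[\kappa_k(x_i,x_j)]_{i,j}\big)=\sum_{t=1}^T\ln\big(1+\sigma^{-2}\sigma_{t,k}^2(x_t)\big).
$$

**(F2)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Let $\Phi_i$ be predictable vectors, let $\varepsilon_i$ be adapted and conditionally $\sigma$-sub-Gaussian, and let $V_t=\sigma^2I+\sum_{i<t}\Phi_i\Phi_i^\top$. With probability at least $1-e^{-u}$, for all $t$,
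$$
\Big\|\sum_{i<t}\varepsilon_i\Phi_i\Big\|_{V_t^{-1}}^2\le\sigma^2\big(\ln\det(V_t/\sigma^2)+2u\big).
$$

**(F3)** Let $Z_1,\dots,Z_M$ be centered Gaussians with variances at most $v$ and any joint law. Then $\mathbb E\max_i|Z_i|\le\sqrt{2v\ln2M}$ and $\mathbb E\max_iZ_i^2=O(v\ln2M)$. Also, $\max_i|Z_i|\le\sqrt{2vu}$ with probability at least $1-2Me^{-u}$. If $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq I$, then $\|Z\|\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{2u}$ with probability at least $1-e^{-u}$.

**(F4)** For $M\ge2$ there are $M$ unit vectors in $\mathbb R^m$ whose pairwise inner products are at most $2\sqrt{\ln M/m}$ in absolute value. This follows from Hoeffding's inequality for random sign vectors. Moreover (Johnson and Lindenstrauss, 1984), given any $M$ vectors and $m\ge\ln M$, there is a linear map $\Pi$ into $\mathbb R^m$ with
$$
|\langle\Pi v,\Pi v'\rangle-\langle v,v'\rangle|\le C\sqrt{\ln M/m}\,\|v\|\|v'\|
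$$
for all $v,v'$ among them, where $C$ is an absolute constant.

**(F5)** Let $\kappa=\kappa'+\kappa''$ be a sum of kernels with $\kappa(x,x)\le1$. If $\kappa'$ has rank at most $d$ and $\kappa''(x,x)\le v$, then
$$
\gamma_T(\kappa)\le\frac d2\ln\Big(1+\frac T{\sigma^2}\Big)+\frac{Tv}{2\sigma^2}.
$$
This follows from $\ln\det(I+A+B)\le\ln\det(I+A)+\operatorname{tr}B$ for positive semidefinite $A$ and $B$.
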